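# Closeness Centrality and the Condorcet Principle in Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph defines an election in which all nodes are candidates and each node supports the closer of two candidates. Skibski (2021) showed that Closeness centrality ranks the Condorcet winner first in trees, but not in general graphs, where a winner may not even exist. We ask what happens in a typical graph. We prove that for every edge probability $p=p(n)$, with high probability either the random graph $G(n,p)$ is disconnected or its weak Condorcet winners are exactly the nodes with the highest Closeness. Degree, Harmonic, Decay and Random-Walk Closeness centralities lack this property. Each of them misses the Condorcet winner with probability bounded away from zero when $np^2=\frac12\ln n+\frac12\ln\ln n+O(1)$. For the first three, we determine the probability of success up to $o(1)$ whenever $np\ge\ln^4 n$.

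## 1 Introduction

*Closeness centrality* (Bavelas, 1950) favors nodes with a small total distance to the rest of the network. Majority voting offers another way to choose a center. Let every node support the closer of two candidates, and call a node a *Condorcet winner* if it wins all its head-to-head contests. The first method adds up differences of distances, while the second looks only at their signs.

Skibski (2021) compared the two methods. On trees, Closeness and its random-walk variant rank the Condorcet winner first, while other classic measures need not. On general graphs, a Condorcet winner may not exist, and no distance-based centrality always finds it when it does.

These negative results rest on carefully built examples. In this paper, we ask whether a *typical* graph has a Condorcet winner, and which centralities find it. We answer both questions for the Erdős–Rényi graph $G(n,p)$.

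We begin with Closeness. We show that at every density, with high probability, either the graph is disconnected or the nodes that lose no contest are exactly the nodes with the highest Closeness. If moreover $n(1-p)/\ln n\to\infty$, there is one such node and it wins every contest.

Next, we turn to other measures. One may expect that in a graph as homogeneous as $G(n,p)$ all reasonable centralities choose the node of the highest degree. For $np\ge\ln^4n$, we show that this is true of Closeness, Harmonic and Decay centralities except in one narrow range, $np^2=\frac12\ln n+\frac12\ln\ln n+O(1)$. There the measures disagree with positive probability, and the majority sides with Closeness. We give the limiting probabilities explicitly. At one density in this range, Degree and Random-Walk Closeness miss the Condorcet winner with limiting probability about $0.46$, and Harmonic centrality with limiting probability about $0.26$.

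Thus, among these five measures, Closeness alone follows the Condorcet principle in random graphs of all densities. In particular, random graphs separate it from Random-Walk Closeness, which ranks the nodes of every tree in the same way.

## 2 Preliminaries

We consider undirected, unweighted graphs $G=(V,E)$ with $n$ nodes. The distance between nodes is denoted by $d(u,v)$. For $A\subseteq V$, we write $d(u,A)$ for the distance from $u$ to the nearest node of $A$, and $B_j(A)=\{u: d(u,A)\le j\}$. We abbreviate $B_j(\{v\})$ to $B_j(v)$.

### 2.1 Centrality Measures

A centrality measure $F$ assigns a real number $F_v$ to every node of a connected graph. The set of nodes with the highest value is denoted by $\mathrm{Top}_F(G)$. *Closeness* and *Random-Walk Closeness* (RW-Closeness; White and Smyth, 2003) are defined by
$$C_v^{-1}=\sum_u d(u,v),\qquad RWC_v^{-1}=\sum_u H(u,v),$$
where $H(u,v)$ is the expected time the simple random walk needs to get from $u$ to $v$.

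**Definition 1.** A centrality $F$ is *convex* if $F_v=\sum_{u\ne v}w(d(u,v))$ for a fixed function $w$ whose decrements $c_j=w(j)-w(j+1)$ satisfy $c_1>0$ and $c_1\ge c_2\ge\dots\ge0$. Its *parameter* is $\beta=c_2/c_1$.

The standard examples are:

- *Degree*: $w(1)=1$ and $w(j)=0$ for $j>1$, so $\beta=0$;
- *Harmonic*: $w(j)=1/j$, so $\beta=1/3$;
- *Decay*: $w(j)=\delta^j$ for a fixed $\delta\in(0,1)$, so $\beta=\delta$;
- $-C_v^{-1}$, which ranks nodes as Closeness does: $w(j)=-j$, so $\beta=1$.

For every convex centrality we have
$$F_u-F_v=\sum_{j\ge1}c_j\big(|B_j(u)|-|B_j(v)|\big).\tag{1}$$

### 2.2 Random Graphs

In $G(n,p)$, each pair of nodes forms an edge independently with probability $p=p(n)$. Throughout,
$$q=1-p,\qquad D=np,\qquad L=\ln n,\qquad \mu=De^{-pD}.$$
An event holds *with high probability* (whp) if its probability tends to $1$. All inequalities are meant for large $n$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

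We use Bernstein's inequality: a binomial variable with variance $\sigma^2$ deviates from its mean by $t$ or more with probability at most $2\exp(-t^2/(2\sigma^2+t))$. We also use two classical facts (Bollobás, 2001, Chapters 7 and 3).

- **(F1)** If $D\le L/2$, then $G(n,p)$ is disconnected whp. If $D\ge2L$, it is connected whp.
- **(F2)** If $Dq/L\to\infty$ and $\omega\to\infty$, then whp the largest degree is attained by one node and exceeds all other degrees by at least $\sqrt{Dq/L}/\omega$.

## 3 Condorcet in Graphs

Let $Net(u,v)=|\{w:d(w,u)<d(w,v)\}|$. The *margin* of $u$ over $v$ is $m(u,v)=Net(u,v)-Net(v,u)$.

**Definition 2.** Node $u$ is a *Condorcet winner* if $m(u,v)>0$ for every $v\ne u$. It is a *weak Condorcet winner* if $m(u,v)\ge0$ for every $v$. The set of weak Condorcet winners is denoted by $\mathrm{Win}(G)$.

If $u$ is a Condorcet winner, then $\mathrm{Win}(G)=\{u\}$.

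This model was studied by Telek (2016) and Skibski (2021), and it has a long history in location theory. Existence results are known for trees (Hansen and Thisse, 1981; Wendell and McKelvey, 1981), cube-free median graphs (Bandelt and Barthélemy, 1984) and other structured classes (Bandelt, 1985; Gur, Saban and Stier-Moses, 2018). Recently, Jackson, Safi and Sonin (2026) added further classes for a weaker notion, in which a rival needs more than half of all votes.

For random graphs, David and Talmon (2017) showed that competing facilities tend to attract roughly equal numbers of nodes, which does not tell who wins. Exarchakos et al. (2026) noted that in dense random graphs Closeness is governed by the degree. We are not aware of an earlier result that identifies the Condorcet winner in a random graph.

Skibski observed that $m(u,v)=C_v^{-1}-C_u^{-1}$ for adjacent nodes. Our starting point is a version of this identity for all pairs.

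**Lemma 1.** *Let $u\ne v$ be nodes of a connected graph, $A=B_1(u)\cup\{v\}$ and $A'=B_1(v)\cup\{u\}$. Then $|A|-|A'|=\deg(u)-\deg(v)$ and*
$$m(u,v)=\sum_{j\ge0}\big(|B_j(A)|-|B_j(A')|\big).$$

*Proof.* The first claim is immediate. The sum equals $\sum_w(d(w,A')-d(w,A))$. For $w\notin\{u,v\}$ we have
$$d(w,A)=\min\{d(w,u)-1,\,d(w,v)\},\qquad d(w,A')=\min\{d(w,u),\,d(w,v)-1\}.$$
Hence, $w$ contributes $1$ if it prefers $u$, $-1$ if it prefers $v$, and $0$ otherwise. Nodes $u$ and $v$ contribute $0$, and their own votes cancel. ∎

In other words, a contest between two nodes is a comparison of the total distances to two *sets*. By (1) and Lemma 1, both centralities and margins are determined by how fast balls grow around sets of the form $B_1(u)\cup\{v\}$, where $v=u$ is allowed. We call such sets *seeds*.

## 4 Closeness in Random Graphs

Our main result is the following.

**Theorem 2.** *For every $p=p(n)$, whp $G=G(n,p)$ is either disconnected or satisfies $\mathrm{Top}_C(G)=\mathrm{Win}(G)$. If also $nq/L\to\infty$, then whp $G$ is either disconnected or has a Condorcet winner, which is the only node with the highest Closeness.*

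By (F1), we may assume $D\ge L/2$. By passing to subsequences, we may also assume that $p$ stays in one of four ranges:

- the *sparse range*: $D<L^4$;
- the *window*: $1/2<pD\le4L$ and $L^{-4}\le\mu\le L^4$;
- the *dense range*: $pD>4L$;
- the *middle range*: all other values.

We first show that a sufficient lead of one ball over another is never lost. This settles the middle range, where the lead comes from the degree. In the sparse range we look for the lead at radius five. In the window a lead in degree can be lost, and we use a different argument.

### 4.1 Growth of balls

Let $g(b)=n(1-q^b)$. The next lemma uses the standard breadth-first exploration of a random graph.

**Lemma 3.** *There is a constant $K$ such that for $D\ge L/2$ the following holds whp. All degrees are $D+O(\sqrt{DL})$, and for every seed $A$ and $j\ge0$, the numbers $b=|B_j(A)|$ and $b'=|B_{j+1}(A)|$ satisfy*
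$$|b'-g(b)|\le K\Big(\sqrt{L\min\{g(b),\,n-g(b)\}}+L\Big).\tag{2}$$

*Proof.* The claim about degrees follows from Bernstein's inequality.

Fix $u,v$ and mark them as discovered. Process nodes one at a time: first $u$, then the rest of $A=B_1(u)\cup\{v\}$, and then other nodes in the order of their distance from $A$. Processing a node discovers all its neighbors. Give each $w\notin\{u,v\}$ its own sequence of independent coins with success probability $p$. As long as $w$ is undiscovered, its $t$-th coin decides whether it is adjacent to the $t$-th processed node.

Let $Z(t)$ count the nodes with a success among their first $t$ coins. When exactly $B_j(A)$ has been processed, exactly $B_{j+1}(A)$ has been discovered. Hence, $b'=|\{u,v\}|+Z(b)$. For a fixed $t$, the variable $Z(t)$ is binomial with mean $g(t)+O(1)$ and variance at most $\min\{g(t),n-g(t)\}$. Bernstein's inequality and a union bound over the $n^3$ triples $(u,v,t)$ give (2). ∎

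Call a graph *tame* if it satisfies the conclusion of Lemma 3. We have $0.63\min\{Db,n\}\le g(b)\le Db$. Thus, in a tame graph,
$$b'>\tfrac12\min\{Db,n\}\ \text{ once $b$ exceeds a constant},\qquad n-b'=O(nq^b+L).\tag{3}$$
In a connected tame graph, every ball of some radius $O(L)$ therefore contains more than half of the nodes. So the diameter is $O(L)$.

A *growth sequence* is a sequence $(|B_{i+j}(A)|)_{j\ge0}$, where $A$ is a seed and $i\ge0$.

**Lemma 4.** *Let $D\ge L/2$ and $pD\le4L$. Let $(a_j)$ and $(b_j)$ be growth sequences in a connected tame graph, with $\gamma=a_0-b_0>0$. Assume one of the following:*

1. *$D/2\le a_0\le1/p$, $\ \gamma\ge a_0/D^3$ and $\gamma^2D\ge L^{5/4}a_0$;*
2. *$pD>1/2$, $\ \mu\notin[L^{-4},L^4]$, $\ \gamma\ge\sqrt D/L$, and both $a_0$ and $b_0$ are $D+O(\sqrt{DL})$.*

*Then all partial sums of $\sum_{j\ge0}(a_j-b_j)$ are positive, and the whole sum is at least $n^{1/5}$.*

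*Proof.* Note that $p\le2\sqrt{L/n}$ and that only $O(L)$ terms are nonzero. If $a_j\ge b_j$, then (2) gives
$$a_{j+1}-b_{j+1}\ge\kappa y-2K\big(\sqrt{Ly}+L\big),\quad\text{where } y=nq^{b_j},\ \ \kappa=1-q^{a_j-b_j}.\tag{4}$$

*Case 1.* Let $J\ge1$ be the first index with $a_J>1/p$, and let $\varepsilon_j=1-b_j/a_j$. For $b\le a$, concavity of $g$ yields
$$1-\frac{g(b)}{g(a)}=q^b\,\frac{g(a-b)}{g(a)}\ge q^a\Big(1-\frac ba\Big).$$
So, for $j<J$ and as long as $\varepsilon_j\ge0$, inequality (2) gives
$$\varepsilon_{j+1}\ge q^{a_j}\varepsilon_j-O\big(\sqrt{L/(Da_j)}\big).$$
By (3), $a_{j+1}\ge Da_j/2$ for $j<J$. Hence, the product of the factors $q^{a_j}$ is at least $q^{2/p}\ge e^{-3}$. The errors add up to $O(\sqrt{L/(Da_0)})=O(L^{-1/8}\varepsilon_0)$. By induction, $\varepsilon_j\ge\varepsilon_0/30$ for all $j\le J$.

Thus, the terms up to index $J$ are positive. Since $a_J\ge\max\{1/p,Da_0/2\}$, the term $\Gamma=a_J-b_J$ satisfies
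$$\Gamma^2=\Omega(L^{5/4}/p)\qquad\text{and}\qquad\Gamma=\Omega(n/D^4).$$

It remains to show that later terms lose only $o(\Gamma)$. In (4) with $j=J$ we have $\kappa\ge0.63\min\{1,p\Gamma\}$. Minimizing over $y$, we get
$$a_{J+1}-b_{J+1}\ge-K^2L/\kappa-2KL\ge-O\big(L+L/(p\Gamma)\big)=-o(\Gamma).$$
By (3), $a_{J+1}>n/2$. So each further term is at least $-(n-a_{J+2})\ge-O(ne^{-D/2}+L)$. Together these terms lose $O(Lne^{-D/2}+L^2)=o(\Gamma)$. All later partial sums are therefore at least $\Gamma/2\ge n^{1/5}$.

*Case 2.* Here $p\sqrt{DL}\to0$. So in (4) with $j=0$ we have $y=(1+o(1))\mu/p$ and $\kappa=(1+o(1))p\gamma$. Since $1/p<2D\le2L^2\gamma^2$ and $\sqrt\mu\le L^{-2}(1+\mu)$,
$$\sqrt{Ly}=O\big(L^{3/2}\gamma\sqrt\mu\big)=o\big(\gamma(1+\mu)\big).$$
Hence, the first two terms add up to $(1-o(1))\gamma(1+\mu)$ or more. By (3), $a_1\ge n/8$ and $n-a_2=O(L)$, so the remaining terms lose $O(L^2)=o(\gamma)$. Finally, $\gamma/2\ge n^{1/5}$. ∎

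**Lemma 5.** *In the middle range, whp the node of the highest degree is the Condorcet winner and is the only top node of every convex centrality.*

*Proof.* Whp the graph is connected and tame. By (F2), whp some node $u$ has degree larger by at least $\sqrt D/L$ than every other node $v$. Apply Lemma 4 to the seeds $B_1(u),B_1(v)$, and to the seeds $A,A'$ of Lemma 1. If $pD\le1/2$, then $a_0\le2D\le1/p$ and $\gamma^2D\ge D^2/L^2\ge L^2D$, so the first assumption holds. Otherwise, the second one does.

Now Lemma 1 gives $m(u,v)>0$. Summation by parts in (1) gives $F_u>F_v$, because the partial sums are positive and $(c_j)$ is nonincreasing and nonnegative. ∎

### 4.2 The sparse range

When $D$ is close to $L$, several nodes may share the highest degree. We therefore compare nodes by $X_v=|B_5(v)|$.

Let $\pi(i)$ be the probability that a given node has degree at least $i$. Let $k$ be the largest integer with $n\pi(k)\ge L$, and let $h=L^{3/4}$. Bernstein's inequality gives $0.9D\le k=O(D)$. Call a node a *hub* if its degree is at least $k-2h$.

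**Lemma 6.** *In the sparse range, whp:*

- *(a) some node has degree at least $k$, there are at most $\sqrt n$ hubs, and any two hubs are at distance more than $10$;*
- *(b) some node $u$ with $\deg(u)\ge k-h$ satisfies $X_u\ge X_v+D^3/3$ for every $v\ne u$.*

*Proof.* (a) The expected number of nodes of degree at least $k$ tends to infinity. The indicators of two such nodes have covariance
$$pq\Pr[\mathrm{Bin}(n-2,p)=k-1]^2=O\big(p\,\pi(k)^2\big).$$
So such a node exists whp, by Chebyshev's inequality.

For $i\le k+1$, the ratio of the probabilities of degrees $i-1$ and $i$ is $iq/((n-i)p)=O(1)$. Hence,
$$\pi(k-3h)\le e^{O(h)}\pi(k+1)=n^{-1+o(1)}.$$
The expected number of hubs is thus $n^{o(1)}$. If a path of length at most $10$ joins two hubs, both ends have at least $k-3h$ neighbors outside the path. The expected number of such paths is at most $10nD^{10}\pi(k-3h)^2=o(1)$.

(b) We show that one additional edge creates the required lead, and that adding it hardly changes the distribution of the graph.

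Call $G$ *typical* if it is tame, satisfies (a), and has at most $n/L$ nodes of degree below $D/2$. Whp $G(n,p)$ is typical. In a typical graph, a ball of a fixed radius $j$ has $O(D^j)=n^{o(1)}$ nodes. So (2) gives, for $1\le j\le5$,
$$|B_{j+1}(v)|=D|B_j(v)|+O\big(\sqrt{LD^{j+1}}\big),\qquad |B_j(v)|=D^{j-1}\big(\deg(v)+O(\sqrt L)\big).\tag{5}$$
Let $u$ maximize $X$, with ties broken by a fixed order. By (5) and (a), $\deg(u)\ge k-h$, and every node $v$ that is not a hub has $X_v\le X_u-hD^4$.

Let $x$ be a neighbor of $u$. Let $y$ be a node of degree at least $D/2$ at distance more than $10$ from all hubs. There are $(1-o(1))n$ choices of $y$. Add the edge $\{x,y\}$ and call the new graph $G'$. Then:

- $X_u$ grows by at least $|B_3(y)|\ge D^3/3$;
- $X_v$ does not change if $v$ is another hub of $G$;
- any other $X_v$ grows by at most $|B_4(x)|+|B_4(y)|=O(D^4)$.

Since $h\to\infty$, the graph $G'$ satisfies (b) with the same node $u$.

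Give each triple $(G,x,y)$ as above the weight $\Pr[G]/(n\deg(u))$. The total weight is $1-o(1)$. Now fix a resulting graph $G'$. It determines $u$, as the only maximizer of $X$. The node $y$ is at distance $2$ from $u$ in $G'$, and it determines the triple, because $x$ is the only common neighbor of $u$ and $y$. The ball $B_2(u)$ has one more node in $G'$ than in $G$. So, by (5), at most $(1+o(1))D\deg(u)$ triples lead to $G'$.

Each of these triples has $\Pr[G]=\Pr[G']\,q/p$, so their total weight is at most $(1+o(1))\Pr[G']$. Summing over $G'$ shows that (b) has probability $1-o(1)$. ∎

**Lemma 7.** *In the sparse range, whp the graph is either disconnected or has a Condorcet winner that is the only node with the highest Closeness.*

*Proof.* Assume the graph is connected, typical, and satisfies Lemma 6(b) with node $u$. Fix $v\ne u$. Consider the two pairs of seeds $B_1(u),B_1(v)$ and $A,A'$.

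If $v$ is not a hub, both pairs start with $\gamma\ge h$ and $a_0=\Theta(D)$, where $a_0\ge D/2$. As $h^2=L^{3/2}$, the first assumption of Lemma 4 holds. Hence, $C_u>C_v$ and $m(u,v)>0$.

If $v$ is a hub, then $B_5(u)$ and $B_5(v)$ are disjoint. We start the growth sequences at radius $4$. For the first pair, $\gamma=X_u-X_v\ge D^3/3$. For the second pair, (5) and $L\le2D$ give
$$\gamma=\big(X_u+|B_4(v)|\big)-\big(X_v+|B_4(u)|\big)=(1-1/D)(X_u-X_v)+O(D^2)\ge D^3/4.$$
In both cases $a_0=\Theta(D^5)$, so the first assumption of Lemma 4 holds again. The terms from radius $4$ on add up to at least $n^{1/5}$, while the four omitted terms are $O(D^4)$. Hence, $C_u>C_v$ and $m(u,v)>0$. ∎

### 4.3 The window

In the window, $pD=\ln D-\ln\mu=L/2+O(\ln L)$, so $D=(1+o(1))\sqrt{nL/2}$. Let $M=nq^D$. Then
$$Mp=(1+o(1))\mu=O(L^4),\qquad M=n^{1/2+o(1)}.$$
We first show that here margins and Closeness almost coincide.

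**Lemma 8.** *In the window, whp the diameter is at most $3$, and all nodes $u,v$ satisfy*
$$\big|m(u,v)-(C_v^{-1}-C_u^{-1})\big|\le L^5.$$

*Proof.* Whp all degrees are at least $D/2$. Given two disjoint neighborhoods of this size, no edge joins them with probability at most $q^{D^2/4}=n^{-\omega(1)}$. This bounds the diameter.

A node $w$ contributes $d(w,v)-d(w,u)$ to $C_v^{-1}-C_u^{-1}$, and the sign of this number to $m(u,v)$. The contributions of $u$ and $v$ cancel in both sums. For other nodes, the two contributions differ only if $\{d(w,u),d(w,v)\}=\{1,3\}$. They then differ by $1$, with opposite signs in the two cases. So it suffices to show that at most $L^5$ neighbors of $v$ are at distance $3$ from $u$.

Reveal $G-v$. Except with probability $n^{-\omega(1)}$, node $u$ has at least $D-L\sqrt D$ neighbors there, and at most $2M$ nodes are at distance more than $2$ from it. The number of neighbors of $v$ among these nodes is binomial with mean $O(L^4)$. It exceeds $L^5$ with probability $n^{-\omega(1)}$. A union bound over $u,v$ concludes the proof. ∎

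Let $z_v=n-|B_2(v)|$. If the diameter is at most $3$, then by (1) a convex centrality with parameter $\beta$ ranks nodes by $\deg(v)-\beta z_v$. For Closeness, this score is $-C_v^{-1}$ plus a constant.

Define $s>0$ by $n\varphi(s)=s$, so that $s=(1+o(1))\sqrt{2L}$. Put
$$Y_v=s\left(\frac{\deg(v)-D}{\sqrt D}-s\right),\qquad \eta_v=\frac{M-Mp(\deg(v)-D)-z_v}{\sqrt M}.$$
Intuitively, $Y_v$ measures the degree on the scale of the highest degrees, and $\eta_v$ is the part of $z_v$ that the degree does not explain. Substituting, we get
$$\deg(v)-\beta z_v=\text{const}+\frac{(1+\beta Mp)\sqrt D}{s}\,\big(Y_v+\theta_\beta\,\eta_v\big),\tag{6}$$
where
$$\theta_\beta=\frac{\beta s\sqrt{M/D}}{1+\beta Mp}=(1+o(1))\,\frac{2\beta\sqrt\mu}{1+\beta\mu}\le1+o(1).\tag{7}$$

For $\tau\ge0$, define
$$\rho(\tau)=\int_{-\infty}^{\infty}\frac{\varphi(t)\,dt}{\Phi(t)+e^{\tau^2/2-\tau t}\,\Phi(\tau-t)}.$$
This function is known in extreme value theory. It is the probability that two maxima in the model of Hüsler and Reiss (1989) come from the same observation (Dombry, Ribatet and Stoev, 2018). The last step of the next proof repeats their computation.

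**Lemma 9.** *In the window, let $\theta_n\to\theta$ and $\theta_n'\to\theta'$, where $\theta,\theta'\in[0,1]$. Whp the largest of the values $Y_v+\theta_n\eta_v$ exceeds all others by at least $1/L$. The probability that one node maximizes both $Y_v+\theta_n\eta_v$ and $Y_v+\theta_n'\eta_v$ tends to $\rho(|\theta-\theta'|)$.*

*Proof.* **Step 1.** We show that the points $(Y_v,\eta_v)$ converge, on compact sets, to the Poisson process with intensity $e^{-y}\varphi(t)\,dy\,dt$. By the method of factorial moments, it suffices to prove that for distinct nodes $v_1,\dots,v_r$ and compact intervals $I_i,J_i$,
$$n^r\Pr\big[Y_{v_i}\in I_i,\ \eta_{v_i}\in J_i\text{ for all }i\big]\to\prod_{i=1}^r\int_{I_i}e^{-y}dy\int_{J_i}\varphi(t)\,dt.\tag{8}$$

Let $N_i$ be the set of neighbors of $v_i$ outside $\{v_1,\dots,v_r\}$. The sizes $|N_i|$ are independent binomial variables, within $r$ of the degrees. By the de Moivre–Laplace theorem for tails, uniformly in $0\le x\le L$,
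$$\Pr\big[|N_i|\ge D+x\sqrt D+O(1)\big]=(1+o(1))(1-\Phi(x)).\tag{9}$$
Also, $1-\Phi(s+y/s)=(1+o(1))e^{-y}/n$ for fixed $y$. Hence, $n^r\Pr[Y_{v_i}\in I_i\text{ for all }i]\to\prod_i\int_{I_i}e^{-y}dy$.

Condition on all edges at $v_1,\dots,v_r$, and assume $Y_{v_i}\in I_i$ for all $i$. We may also assume $|N_i\cap N_j|\le L^2$ for $i\ne j$, as this fails with unconditional probability $n^{-\omega(1)}$. Let
$$W=V\setminus\bigcup_iB_1(v_i),\qquad N_i^*=N_i\setminus\bigcup_{j\ne i}N_j,$$
and let $z_i^*$ count the nodes of $W$ with no neighbor in $N_i^*$.

The variables $z_i^*$ depend on disjoint sets of pairs, so they are independent binomial variables. We have $|W|=n(1-O(p))$ and $|N_i^*|=\deg(v_i)+O(L^2)$, with $\deg(v_i)-D=O(\sqrt{DL})$. So $z_i^*$ has variance $(1+o(1))M$ and mean
$$|W|\,q^{|N_i^*|}=M-Mp(\deg(v_i)-D)+O(L^6).$$

Two kinds of nodes make $z_{v_i}$ differ from $z_i^*$.

- Nodes of $W$ with a neighbor in $N_i$ but none in $N_i^*$. Their expected number is $O(MpL^2)$.
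- Nodes outside $W$ at distance more than $2$ from $v_i$. Their expected number is $O(1+Dq^D)=O(1+Mp)$.

Both bounds are $o(\sqrt M)$. By the central limit theorem, the $\eta_{v_i}$ converge to independent standard normal variables, uniformly over the conditioning. This proves (8).

**Step 2.** We show that points outside a large square do not matter. For $y\ge0$ we have $n\Pr[Y_v\ge-y]=O(e^{2y})$. This follows from (9) if $y\le s^2/2$, and from $e^{s^2}\ge n$ otherwise.

Given the degree, $z_v$ is binomial with parameters $n-1-\deg(v)$ and $q^{\deg(v)}$. If $|\deg(v)-D|\le L\sqrt D$, then $\eta_v$ has conditional mean $o(1)$ and variance $1+o(1)$. Bernstein's inequality then bounds the conditional probability of $|\eta_v|>t$ by $O(e^{-t^2/3})$, for $t\le L$. Whp no node has $|\deg(v)-D|>L\sqrt D$ or $|\eta_v|>L$, so we disregard such nodes. Among the others, the expected number with $Y_v\ge-y$ and $|\eta_v|>t$ is $O(e^{2y-t^2/3})$ for all $y,t\ge0$.

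Fix $t_0>0$ and an integer $T>t_0$. Consider the points outside $[-T,T]^2$ with $Y_v+2|\eta_v|\ge-t_0$. We split them into those with $Y_v>T$, those with $|Y_v|\le T$, and those with $-i-1\le Y_v<-i$ for $i\ge T$. For large $n$, their expected number is
$$O\Big(e^{-T}+e^{2T-T^2/3}+\sum_{i\ge T}e^{2i-(i-t_0)^2/12}\Big),$$
which tends to $0$ as $T\to\infty$.

**Step 3.** In the limit process, the values $y+\theta t$ form a Poisson process with intensity $e^{\theta^2/2}e^{-x}dx$. Almost surely it has a largest point and a strictly smaller second point. The same holds for $\theta'$.

Take $t_0$ large and then $T$ large. By Steps 1 and 2, with probability arbitrarily close to $1$, the two best points for each score lie in $[-T,T]^2$. So these points converge jointly in distribution to their counterparts in the limit process. This gives the claim about the gap, and it remains to compute the probability of a common maximizer in the limit.

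The maps $(y,t)\mapsto(y+\theta t-\theta^2/2,\ t-\theta)$ and $(y,t)\mapsto(y,-t)$ preserve the intensity. So we may assume that the two scores are $y$ and $y+\tau t$, where $\tau=|\theta-\theta'|$. The region of points that beat $(y,t)$ in at least one score has measure $e^{-y}\Psi(t)$, where
$$\Psi(t)=\int\max\{1,e^{\tau(t'-t)}\}\varphi(t')\,dt'=\Phi(t)+e^{\tau^2/2-\tau t}\Phi(\tau-t).$$
By the Mecke formula, the required probability is
$$\iint e^{-y}\varphi(t)\exp\big(-e^{-y}\Psi(t)\big)\,dy\,dt=\int\frac{\varphi(t)}{\Psi(t)}\,dt=\rho(\tau).\qquad∎$$

The integral form of $\Psi$ shows that $\rho$ is continuous, $\rho(0)=1$, and $\rho(\tau)<1$ for $\tau>0$.

We can now combine the four ranges.

*Proof of Theorem 2.* Lemmas 5 and 7 cover the middle and sparse ranges.

In the window, pass to a subsequence along which $\theta_1$ converges. By (6) and Lemma 9, whp some node $u$ satisfies
$$C_v^{-1}-C_u^{-1}\ge\sqrt D/(sL)>L^5\quad\text{for all }v\ne u.$$
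By Lemma 8, $u$ is the Condorcet winner.

In the dense range, some two nodes lack a common neighbor with probability at most $n^2(1-p^2)^{n-2}=o(1)$. So whp the diameter is at most $2$. Then Lemma 1 gives $m(u,v)=\deg(u)-\deg(v)$, and by (1) every convex centrality ranks nodes by their degrees. Hence, $\mathrm{Win}(G)=\mathrm{Top}_C(G)$. If $nq/L\to\infty$, then $Dq/L\to\infty$, and by (F2) this set is whp a single node that wins every contest. ∎

## 5 Other Centralities in Random Graphs

The same analysis shows how often other measures find the winner.

**Theorem 10.** *Let $np\ge\ln^4n$, let $\mu=np\,e^{-np^2}$, and let $F$ be a convex centrality with parameter $\beta$. Then $G=G(n,p)$ satisfies*
$$\Pr\big[\mathrm{Top}_F(G)=\mathrm{Win}(G)\big]=\rho\left(\frac{2(1-\beta)\sqrt\mu}{(1+\mu)(1+\beta\mu)}\right)+o(1).$$

*Proof.* In the middle and dense ranges, the left-hand side tends to $1$, by Lemma 5 and the last part of the proof of Theorem 2. In these ranges $\min\{\mu,1/\mu\}\to0$, so the argument of $\rho$ tends to $0$.

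In the window, pass to a subsequence along which $\theta_1$ and $\theta_\beta$ converge. Whp $\mathrm{Win}(G)$ consists of the only maximizer of $Y_v+\theta_1\eta_v$, and $\mathrm{Top}_F(G)$ consists of the only maximizer of $Y_v+\theta_\beta\eta_v$. By (7),
$$\theta_1-\theta_\beta=\frac{2\sqrt\mu}{1+\mu}-\frac{2\beta\sqrt\mu}{1+\beta\mu}+o(1)=\frac{2(1-\beta)\sqrt\mu}{(1+\mu)(1+\beta\mu)}+o(1).$$
Lemma 9 concludes the proof. ∎

For $np\ge\ln^4n$, the number $\mu$ stays bounded away from $0$ and $\infty$ exactly when $np^2=\frac12\ln n+\frac12\ln\ln n+O(1)$. At these densities, every convex centrality with $\beta<1$ fails with probability bounded away from zero.

The reason is visible in Lemma 8. A contest is decided almost entirely by voters at distances $1$ and $2$ from the two candidates, or at distances $2$ and $3$. The majority counts both kinds of voters equally, and so does Closeness. Other measures discount the second kind by the factor $\beta$.

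RW-Closeness is not distance-based, so it needs a separate argument.

**Proposition 11.** *In the window, whp the node of the highest degree is the only node with the highest RW-Closeness. Hence, it is the Condorcet winner with probability $\rho\big(2\sqrt\mu/(1+\mu)\big)+o(1)$.*

*Proof.* Consider the matrix with entries $(\deg(u)\deg(v))^{-1/2}$ for edges $\{u,v\}$ and zeros elsewhere. Let $1=\lambda_1,\lambda_2,\dots,\lambda_n$ be its eigenvalues and $f_1,\dots,f_n$ orthonormal eigenvectors, where $f_1(v)^2=\deg(v)/(2|E|)$. Since $D/L\to\infty$, whp $|\lambda_i|=O(\sqrt{L/D})$ for all $i\ge2$ (Chung and Radcliffe, 2011). Let $R=\sum_{i\ge2}f_if_i^{\top}/(1-\lambda_i)$. By Lovász (1993, Theorem 3.1),
$$H(u,v)=2|E|\left(\frac{R_{vv}}{\deg(v)}-\frac{R_{uv}}{\sqrt{\deg(u)\deg(v)}}\right).$$

The matrix has a zero diagonal, so $\sum_i\lambda_if_i(v)^2=0$. Expanding $1/(1-\lambda_i)=1+\lambda_i+O(L/D)$, we get
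$$R_{vv}=1-2f_1(v)^2+O(L/D)=1+O(L/D).$$

Let $x_u=\deg(u)^{-1/2}-\deg(u)^{1/2}/D$. In a tame graph $x_u=O(\sqrt L/D)$, so $\|x\|_2=O(1)$. Since $Rf_1=0$ and $\|R\|\le2$,
$$\sum_u R_{uv}\deg(u)^{-1/2}=(Rx)_v=O(1).$$
Summing the hitting times over $u$ gives
$$RWC_v^{-1}=\frac{2|E|\,n}{\deg(v)}\Big(1+O(L/D)+O(\sqrt D/n)\Big).$$
Thus, $2|E|n\cdot RWC_v=\deg(v)+O(L)$. By (F2), the highest degree leads by at least $\sqrt D/L$, which is of larger order than $L$. The second claim is Theorem 10 for $\beta=0$. ∎

To give an example, let $np\ge\ln^4n$ and $np^2=\ln(np)$, so that $\mu=1$. The limiting probabilities of finding the Condorcet winner are as follows, with decimals obtained by numerical integration.

| Centrality | Limiting probability |
|---|---|
| Closeness | $1$ |
| Decay | $\rho\big((1-\delta)/(1+\delta)\big)<1$ |
| Harmonic | $\rho(1/2)\approx0.74$ |
| Degree, RW-Closeness | $\rho(1)\approx0.54$ |

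## 6 Conclusions

We studied majority voting in $G(n,p)$. At every density, with high probability, either the graph is disconnected or Closeness selects exactly its weak Condorcet winners. The same statement is false for Degree, Harmonic, Decay and RW-Closeness centralities, which fail with positive probability near $np^2=\frac12\ln n$.

Several questions remain. Our results say nothing about the giant component below the connectivity threshold. There, Lemma 3 can still be proved, but the leading node is harder to locate. Theorem 10 also leaves open how the other measures behave for $np<\ln^4n$, where ties between degrees start to matter. Finally, in random regular graphs of a fixed degree, no node has a head start in its degree or in a cycle-free neighborhood. We do not know whether a Condorcet winner typically exists in such graphs.
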